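# The First Empty Cell and a Phantom Power Law in Random Coauthorship Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A power law is often fitted to the degrees of a graph by regression on the log-log histogram, cut off before the first empty cell. The usual justification of this cutoff treats the degrees as independent. We determine what the procedure does in a random intersection model of coauthorship, in which team sizes have a power law tail, author weights have a power law or light tail, and both have finite variance. For all parameter values of the model we find the first empty cell to first order, and the limit of the fitted slope. The unweighted fit is consistent exactly when the weights contribute at least as heavy a tail to the degree law as the teams do. With light-tailed weights, $n$ authors and degree exponent $\beta>2$, the first empty cell is of order $(n/\log n)^{\beta/(\beta^2+\beta-1)}$ rather than $(n/\log n)^{1/\beta}$, and the unweighted fit converges to $\beta^2+\beta-1$. Cutting off instead at the first degree $x$ whose count is below $x\log^2 n$ restores consistency throughout the model.

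## 1. Introduction

Let $H_n(x)$ be the number of vertices of degree $x$ in a graph on $n$ vertices, and suppose that $H_n(x)/n$ has a limit $f(x)\sim c_0x^{-\beta}$. A familiar way to estimate $\beta$ is to fit a line to the points $(\log x,\log H_n(x))$. These points form an unbroken sequence only up to the first empty cell,

$$M_n=\min\{x\ge1: H_n(x)=0\}.$$

Abramson and Berg proved that for an independent sample from $f(x)=c_0x^{-\beta}$, we have $\Pr[M_n>y_n]\to1$ whenever $y_n\exp(-nc_0y_n^{-\beta})\to0$ [Abramson and Berg 09]. This allows the cutoff

$$(1-\eta)\,(\beta c_0n/\log n)^{1/\beta},\qquad 0<\eta<1. \tag{1.1}$$

They observe that real graphs have local dependencies that their model leaves out, and they want a fit that withstands them. Two of their three real examples are coauthorship networks from [Newman 01].

There are reasons to expect such dependence to be harmless. The degree counts of the preferential attachment tree are concentrated up to order $(n/\log n)^{1/3}$ [Brightwell and Luczak 12]. A heuristic that treats the counts as independent Poisson variables predicts the scale (1.1) for power law networks, and it agrees with simulations of preferential attachment [Krapivsky and Redner 13]. The well-known objections to log-log regression [Clauset et al. 09] concern errors that already arise in independent samples.

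We show that in a coauthorship model the dependence can change both the order of $M_n$ and the limit of the regression. The model is a random intersection graph of the kind studied in [Newman et al. 01, Godehardt and Jaworski 03, Deijfen and Kets 09]. Limiting degree laws of such graphs are well understood [Bloznelis 13, Bloznelis 19], and [Vasques Filho and O'Neale 18] examines the competition between the two tails involved. It has been noted that their degrees do not form an independent sample [Bloznelis and Kurauskas 16], and that very large teams produce a peak in empirical degree data [Milojević 10]. We know of no earlier result on their first empty cell or fitted slope.

The following informal picture, for equally active authors, explains the effect. A paper with $j+1$ authors gives each of them $j$ coauthors in addition to those acquired elsewhere. It therefore adds to the histogram a small shifted copy of the whole degree law, of height about $jf(x-j)$ at $x$. Team sizes near $x$ are spaced about $s=x^{\beta+1}/n$ apart. Once $s$ is large, the mean count $x/s$ is carried by isolated spikes. A typical cell sees only the tails of the nearest spikes on its left, of height

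$$xs^{-\beta}=n^{\beta}x^{-(\beta^2+\beta-1)}.$$

A regression on logarithms follows the typical cells, so it finds a second, phantom power law.

Section 3 proves this and gives the full dependence on the two tail exponents, assuming that team sizes and author weights have finite variance. Section 4 gives a cutoff that is valid throughout the model. The results are asymptotic and concern the unbinned plot. The phantom range widens slowly with $n$, and we make no claim about any particular data set.

## 2. The Graph and the Weighting of the Regression

Fix nonnegative numbers $q_1,q_2,\dots$ with

$$q_1>0,\qquad q_j\sim Aj^{-a-1},\qquad A>0,\quad a>2.$$

Fix also a random weight $W>0$ with $\mathrm EW=1$, of one of two kinds. Either $W$ has, on some half-line, a density asymptotic to $B_0w^{-b}$ with $B_0>0$ and $b>3$, or all its moments are finite. In the second case, which includes $W\equiv1$, we put $b=\infty$ and omit terms such as $x^{-b}$ and $1-bu$.

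The $n$ authors receive independent copies $W_1,\dots,W_n$ of $W$. Independently, for each $j\ge1$ there are $T_j\sim\text{Poisson}(nq_j)$ papers with $j+1$ places, the $T_j$ being independent. Write $T=(T_j)$. Each place is filled independently, by author $i$ with probability proportional to $W_i$. Two distinct authors are adjacent if they share a paper, and $H_n$ is the degree histogram of the resulting simple graph.

Put $\bar\nu_j=(j+1)q_j$ and $m=\sum_j j\bar\nu_j$. Let $(S_w)_{w\ge0}$ be the compound Poisson process, independent of $W$, that jumps by $j$ at rate $\bar\nu_j$. Define

$$f(x)=\Pr[S_W=x],\qquad h(x)=\mathrm E\big[W\,1[S_W=x]\big].$$

Both are strictly positive probability mass functions on $\{0,1,\dots\}$. The first is the limiting degree law, as Theorem 4.1 confirms. The second describes the coauthors that a member of a given team acquires elsewhere.

Their tails come from the following result [Bloznelis 19, Theorems 1(iii) and 5]. Let $\zeta_i$ be i.i.d. positive integers with mean $\bar\zeta$ and $\Pr[\zeta_1=x]\sim\text{const}\cdot x^{-a}$, $a>2$. Let $N$ be independent of them, with $\Pr[N=x]\sim\text{const}\cdot x^{-b'}$, $b'>2$. Then

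$$\Pr[\zeta_1+\dots+\zeta_N=x]\sim \mathrm E[N]\Pr[\zeta_1=x]+\bar\zeta^{-1}\Pr\big[N=\lfloor x/\bar\zeta\rfloor\big].$$

If instead $N$ has all moments, the same holds without the last term. A Poisson variable whose random mean has an asymptotically power law density has probabilities asymptotic to that density [Willmot 90]. Applying these facts to $W$ and to its size-biased version gives, with $B=B_0m^{b-1}$,

$$f(x)\sim Ax^{-a}+Bx^{-b},\qquad h(x)\sim A\,\mathrm E[W^2]\,x^{-a}+(B/m)\,x^{1-b}.$$

Thus, for positive constants $c_0$ and $D$,

$$f(x)\sim c_0x^{-\beta},\quad \beta=\min(a,b),\qquad\quad h(x)\sim Dx^{-\sigma},\quad\sigma=\min(a,b-1)>2.$$

We consider two fits. Let $\hat\beta(y)$ be minus the ordinary least-squares slope of $\log H_n(x)$ on $\log x$ over $1\le x\le y$. For $r>1$, let $\hat\beta_r(y)$ be minus the weighted least-squares slope over $y\le x<M_n$, with weights taken from a fixed positive sequence asymptotic to $x^{-r}$. In the second fit, $y$ is the point at which the hook on the left of the plot is removed. The inverse-variance weights of [Abramson and Berg 09] have $r=\beta$.

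## 3. The Main Theorem

Define

$$\gamma=a+1-\frac1\sigma,\qquad\theta=\sigma\gamma,\qquad\kappa=\min(b,\gamma),\qquad K=A\,\Gamma(1-1/\sigma)D^{1/\sigma},$$

and let $C_*$ be $B$, $B+K$ or $K$ according as $b<\gamma$, $b=\gamma$ or $b>\gamma$. Note that $a<\gamma<a+1$ and $\kappa>5/2$. The shape of the plot is described by the broken line

$$\ell(u)=\max\{1-bu,\ \min(1-au,\ \sigma-\theta u)\},\qquad 0\le u\le1/\kappa.$$

The two lines in the minimum cross at $u=1/(a+1)$, and $\ell(1/\kappa)=0$. Call $u\in(0,1/\kappa)$ *regular* if $\ell$ is differentiable at $u$ and $u\ne1/(a+1)$. This excludes at most two points.

**Theorem 3.1.** *In the model of Section 2, with $a>2$ and $3<b\le\infty$, the following hold as $n\to\infty$.*

*(i) With $y_n=(\kappa C_*n/\log n)^{1/\kappa}$, we have $M_n/y_n\to1$ in probability.*

*(ii) In probability,*

$$\hat\beta(M_n-1)\longrightarrow\begin{cases}b,& b<\gamma,\\ \theta,& b\ge\gamma.\end{cases}$$

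*In particular, this estimate is consistent for $\beta$ if and only if $b\le a$.*

*(iii) Let $u$ be regular, $r>1$ and $x=\lfloor n^u\rfloor$. In probability,*

$$\frac{\log H_n(x)}{\log n}\to\ell(u),\qquad\hat\beta(n^u)\to-\ell'(u),\qquad\hat\beta_r(n^u)\to-\ell'(u).$$

*If $\ell'(u)=-\theta$, then $H_n(x)/(K^\sigma n^\sigma x^{-\theta})$ converges in distribution to the positive stable variable $Z$ with $\mathrm Ee^{-sZ}=\exp(-s^{1/\sigma})$.*

**Remark 3.2.** (a) There are three phases.

| Parameters | True exponent $\beta$ | Successive slopes of $\ell$ | Order of $M_n$ | Limit in (ii) |
|---|---|---|---|---|
| $b\le a$ | $b$ | $-b$ | $(n/\log n)^{1/b}$ | $b$ |
| $a<b<\gamma$ | $a$ | $-a,\ -\theta,\ -b$ | $(n/\log n)^{1/b}$ | $b$ |
| $b\ge\gamma$ | $a$ | $-a,\ -\theta$ | $(n/\log n)^{1/\gamma}$ | $\theta$ |

For $b=\infty$ we have $\theta=\beta^2+\beta-1$. A graph with $\beta=3$ then has its first empty cell at order $(n/\log n)^{3/11}$, and its fitted exponent tends to $11$. For $a=3$ and $b=3.5$, the plot shows the exponents $3$, $9$ and $3.5$ in turn.

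(b) If $b<a$, the cutoff (1.1) precedes $M_n$ with probability tending to 1. If $b=a$, this fails for small $\eta$, because $C_*=B<c_0$. If $b>a$, the cutoff overshoots $M_n$ by a power of $n$.

(c) The weighted fit reads the slope at the left end of its range. When $a<b$, it is consistent for regular $u<1/(a+1)$ and inconsistent for regular $u>1/(a+1)$.

Below, $c$ and $C$ denote positive constants that may change from line to line, and "whp" means with probability tending to 1. The proof replaces the graph by a linear function of the team counts,

$$\Lambda(x)=\frac1x\sum_{j=1}^x j(j+1)\,T_j\,h(x-j). \tag{3.1}$$

For an integer $1\le d\le x/2$, write

$$\Lambda(x)=U(x)+F_d(x)+V_d(x),$$

where the three parts contain the terms with $j\le x/2$, with $x/2<j\le x-d$, and with $x-d<j\le x$, respectively. Variables $V_d(x)$ whose arguments are at least $d$ apart are independent. Put

$$\phi(x)=mDnx^{-\sigma-1},\qquad L(x)=Knx^{-\gamma}.$$

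If $b\le\gamma$, then $\phi(x)=Bnx^{-b}$. If $b>\gamma$, then $\sigma+1>\gamma$. In either case,

$$\phi(x)+L(x)\sim C_*nx^{-\kappa}\qquad\text{as }x\to\infty. \tag{3.2}$$

The following comparison is proved in Section 5. Its error terms have nonrandom bounds.

**Proposition 3.3.** *The graph can be constructed together with counts $H^-(x)$ and $R(x)$, $x\ge1$, and events $G_n'\subset G_n$ of probability tending to 1, with $G_n$ determined by $T$, so that the following hold for large $n$.*

*(a) Given $T$, we have $H^-(x)=\sum_{i\le n}I_i(x)$ and $R(x)=\sum_{i\le n}I_i'(x)$, where the $n$ arrays of indicators $(I_i(x),I'_i(x))_{x\ge1}$ are i.i.d. and $\sum_xI_i(x)\le1$.*

*(b) On $G_n'$ there is an integer sequence $H^*$ with $H^-\le H^*\le H^-+R$ and $\sum_x|H_n(x)-H^*(x)|\le\log\log n$.*

*(c) On $G_n$, uniformly for $1\le x\le n^{2/5}$,*

$$\lambda(x):=\mathrm E[H^-(x)\mid T]=(1+o(1))\Lambda(x)+O(1),\qquad \mathrm E[R(x)\mid T]\le n^{-c}(\Lambda(x)+1).$$

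*(d) On $G_n$, we have $\Lambda(x)\ge c\,\phi(x)$ for all $x\ge1$, and $U(x)=(1+o(1))\phi(x)$ uniformly for $x\ge\log n$.*

Given $T$, both $H^-(x)$ and $R(x)$ are binomial. Bernstein's inequality for deviations of size $\Lambda(x)^{2/3}$ therefore gives a sequence $\delta_n\to0$ such that, for $x\le n^{2/5}$ and $v\ge\sqrt{\log n}$,

$$\Pr\Big[G_n',\ \Lambda(x)\ge v,\ \Big|\frac{H_n(x)}{\Lambda(x)}-1\Big|>\delta_n\Big]\le C\exp(-cv^{1/3}). \tag{3.3}$$

We also need the distribution of $\Lambda$. Part (a) below is a version of the classical stable limit for power law shot noise [Lowen and Teich 90], and the sum in its proof is the occupancy sum of [Karlin 67].

**Lemma 3.4.** *(a) If $x\to\infty$, $tx\to\infty$, $(tx)^{1/\sigma}=o(d)$ and $d=o(x)$, then*

$$-\log\mathrm Ee^{-tV_d(x)}\sim L(x)\,t^{1/\sigma}.$$

*(b) We have $\mathrm EF_d(x)\le Cnx^{-a}d^{1-\sigma}$, and every $T_j$ has coefficient at most $Cxd^{-\sigma}$ in $F_d(x)$. For all $v>0$,*

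$$\Pr[F_d(x)+V_d(x)>v]\le C\min\{nx^{-a}/v,\ L(x)v^{-1/\sigma}\}.$$

*(c) We have $\mathrm E\Lambda(x)=nf(x)$, and for $0<\eta\le1$,*

$$\Pr\big[|\Lambda(x)-nf(x)|>\eta\,nf(x)\big]\le2\exp\big(-\eta^2nf(x)/(6x)\big).$$

*Proof.* By the Poisson Laplace transform, the left side in (a) is

$$(1+o(1))\,Anx^{-a-1}\sum_{0\le i<d}\big(1-e^{-txh(i)}\big).$$

Rescale $i$ by $(Dtx)^{1/\sigma}$. By dominated convergence the sum is asymptotic to $(Dtx)^{1/\sigma}\int_0^\infty(1-e^{-s^{-\sigma}})\,ds$, and the integral equals $\Gamma(1-1/\sigma)$.

For (b), when $x/2<j\le x$ we have $q_j\le Cx^{-a-1}$, and $T_j$ has coefficient at most $2xh(x-j)$. This gives the assertions about $F_d$ and, by Markov's inequality, the first tail bound. For the second, the probability is at most

$$2\big(1-\mathrm Ee^{-(F_d(x)+V_d(x))/v}\big)\le Cnx^{-a-1}\sum_{i\ge0}\min\{1,\ xh(i)/v\}\le Cnx^{-a-1}(x/v)^{1/\sigma}.$$

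For (c), differentiating $\mathrm Ez^{S_W}=\mathrm E\exp\big(W\sum_j\bar\nu_j(z^j-1)\big)$ gives

$$xf(x)=\sum_{j=1}^x j\bar\nu_jh(x-j),$$

a mixed form of the recursion in [Panjer 81]. Hence $\mathrm E\Lambda(x)=nf(x)$. The coefficients in (3.1) lie in $[0,2x]$, so the tail bound is Bernstein's inequality for Poisson sums. □

*Proof of Theorem 3.1(i).* Fix $0<\eta<1$, and note that $C_*ny_n^{-\kappa}\sim\log y_n$.

We first show that $M_n>(1-\eta)y_n$ whp. Let $k=\log\log n$. On $G_n$, Markov's inequality for $e^{-kH^-(x)}$ and Proposition 3.3(c) give

$$\Pr[H^-(x)\le k\mid T]\le\exp\big(k^2-(1-e^{-k})\lambda(x)\big)\le n^{o(1)}e^{-t_n\Lambda(x)},$$

where $t_n\to1$ is nonrandom. For $x\le\log n$ we have $\Lambda(x)\ge c\phi(x)\ge\sqrt n$, so these cells contribute $o(1)$ in total.

For $\log n<x\le(1-\eta)y_n$, use $\Lambda\ge U+V_d$ with $d=\lfloor\sqrt x\rfloor$. Since $\sigma>2$, Lemma 3.4(a) applies. Together with Proposition 3.3(d) and (3.2), it gives

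$$\Pr[G_n,\ H^-(x)\le k]\le n^{o(1)}\exp\big(-(1+o(1))C_*nx^{-\kappa}\big)\le y_n^{-(1-\eta)^{-\kappa}+o(1)}.$$

These bounds also sum to $o(1)$. By Proposition 3.3(b), whp no cell up to $(1-\eta)y_n$ is empty.

For the other direction, put $z=(1+\eta)y_n$ and let $I$ be the set of integers in $[z-z/\log n,\ z]$. Then

$$\phi(z)+L(z)\sim\tau\log z,\qquad\tau=(1+\eta)^{-\kappa}<1.$$

Empty cells can cluster in long gaps between team sizes. We therefore use a moment of order just above 1, as is done for branching random walks [Biggins 92].

Write $\alpha=1/\sigma$, and choose $t>1$ with $t\tau<1$. Since $(s-s^\alpha)/(s-1)\to1-\alpha$ as $s\downarrow1$, we can choose $s\in(1,2)$ and $\delta>0$ with

$$\frac{s-s^\alpha}{s-1}\,t\tau<1-\alpha-\delta. \tag{3.4}$$

Let $d=\lceil z^{\alpha+\delta}\rceil$, $\chi_x=e^{-tV_d(x)}$ and $\Xi=\sum_{x\in I}\chi_x$. By Lemma 3.4(a), uniformly on $I$,

$$\mathrm E\chi_x=z^{o(1)}e^{-t^\alpha L(z)},\qquad\mathrm E\chi_x^s=z^{o(1)}e^{-s^\alpha t^\alpha L(z)}.$$

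Independent centered variables satisfy $\mathrm E|\sum X_i|^s\le2\sum\mathrm E|X_i|^s$ [von Bahr and Esseen 65]. Apply this within each residue class modulo $d$, and combine the classes by convexity. By (3.4),

$$\frac{\mathrm E|\Xi-\mathrm E\Xi|^s}{(\mathrm E\Xi)^s}\le\frac{Cd^{s-1}\sum_I\mathrm E\chi_x^s}{(\mathrm E\Xi)^s}\le z^{o(1)}\Big(\frac dz\Big)^{s-1}e^{(s-s^\alpha)t^\alpha L(z)}\longrightarrow0.$$

Hence, whp,

$$e^{-t\phi(z)}\,\Xi\ge z^{1-t\tau-o(1)}\ge n^c. \tag{3.5}$$

By Lemma 3.4(b), the mean and the coefficients of $F_d(x)$ are at most $n^{-c}$ on $I$. Thus $\mathrm E\exp(F_d(x)\log n)\le2$, and whp $F_d\le1$ throughout $I$. It follows that whp

$$\lambda(x)=(1+o(1))\big(\phi(z)+V_d(x)\big)+O(1)\qquad\text{for all }x\in I.$$

Now condition on a value of $T$ for which $G_n$ and these properties hold. Let $I^\circ=\{x\in I:V_d(x)\le\log n\}$. The cells outside $I^\circ$ contribute at most 1 to $\Xi$. On $I^\circ$ we have $\Lambda(x)=O(\log n)$ and

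$$\Pr[H^-(x)=0\mid T]=(1-\lambda(x)/n)^n\ge c\,e^{-t\phi(z)}\chi_x.$$

By (3.5), the number $Q$ of cells in $I^\circ$ with $H^-(x)=0$ has conditional mean at least $n^c$. Empty cells of a multinomial sample are negatively correlated, so the conditional variance of $Q$ is at most its mean. Moreover, for $x\in I^\circ$,

$$\Pr[H^-(x)=0,\ R(x)>0\mid T]\le\mathrm E[R(x)\mid T]\,(1-\lambda(x)/n)^{n-1}=o(1)\Pr[H^-(x)=0\mid T].$$

By the inequalities of Chebyshev and Markov, whp at least $n^c/2$ cells of $I$ have $H^-(x)=R(x)=0$. By Proposition 3.3(b), all but $\log\log n$ of them have $H_n(x)=0$. Therefore $M_n\le z$ whp. □

*Proof of Theorem 3.1(ii) and (iii).* In (ii), put $z=y_n$ and $u=1/\kappa$. In (iii), put $z=n^u$. Let $\beta^*$ be the asserted limit of the fit, and let $d=\lfloor\sqrt z\rfloor$. Let $J$ be the set of integers in $[z/\log^3n,\ 2z]$ for an unweighted fit, and in $[z,\ z(\log n)^{3/(r-1)}]$ for a weighted one. Call a family of events $E_x$, $x\in J$, *negligible* if $\max_J\Pr[E_x\cap G_n']=o(\log^{-k}n)$ for every $k$.

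We claim that outside negligible events, uniformly on $J$,

$$H_n(x)=(1+o(1))\,\Psi(x)\,e^{\xi_x}, \tag{3.6}$$

where $\Psi$ and $\xi_x$ have the following properties:

- $\Psi(x)$ is a nonrandom multiple of $x^{-\beta^*}$ and equals $n^{\ell(u)+o(1)}$ on $J$;
- $\xi_x$ is a function of $V_d(x)$, with $|\xi_x|\le\log n$ and $\mathrm E\xi_x^2\le C$;
- $\mathrm E\xi_x$ converges to a constant, uniformly on $J$.

By (3.3), it suffices to prove the claim for $\Lambda$ in place of $H_n$, with $\Psi(x)e^{\xi_x}\ge c\log n$. There are three cases.

*Case 1: $a\le b$ and $u<1/(a+1)$.* Take $\Psi(x)=c_0nx^{-\beta}$ and $\xi_x=0$. On $J$ we have $nf(x)/x\ge n^c$, so the claim follows from Lemma 3.4(c) with $\eta=1/\log n$.

*Case 2: $1-bu>\min(1-au,\sigma-\theta u)$.* This includes (ii) with $b<\gamma$. The case forces $b<\gamma$, since otherwise $u\le1/\gamma$ and

$$1-bu\le1-\gamma u\le\min(1-au,\sigma-\theta u).$$

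Take $\Psi(x)=\phi(x)=Bnx^{-b}$ and $\xi_x=0$. Then $\Psi\ge c\log n$ on $J$. By Lemma 3.4(b) and the strict inequality defining the case, $F_d+V_d$ exceeds $\Psi/\log n$ with probability at most $n^{-c}$. Proposition 3.3(d) gives the claim.

*Case 3: all other cases.* Here $u>1/(a+1)$ and $\ell(u)=\sigma-\theta u$, and either $b\ge\gamma$ or $1-bu<\ell(u)$. Take

$$\Psi(x)=L(x)^\sigma=K^\sigma n^\sigma x^{-\theta},\qquad Z_x=V_d(x)/\Psi(x).$$

On $J$ we have $L(x)\ge c\log n$. Since $u>1/(a+1)$ and $\sigma>2$, we also have

$$n^c\le\Big(\frac x{\Psi(x)}\Big)^{1/\sigma}=\frac{x^{a+1}}{Kn}\le n^{-c}d. \tag{3.7}$$

Lemma 3.4(a) therefore gives $\mathrm Ee^{-sZ_x}=\exp(-(1+o(1))s^{1/\sigma})$, uniformly for $x\in J$ and $1/\log n\le s\le\log n$. In particular, $Z_x$ converges to $Z$ in distribution, uniformly on $J$. Taking $s=1/v$, and using Lemma 3.4(b) for the upper tail, we get

$$\Pr[Z_x\le v]\le\exp\big(1-\tfrac12v^{-1/\sigma}\big)\quad\Big(\frac1{\log n}\le v\le1\Big),\qquad\Pr[Z_x>v]\le Cv^{-1/\sigma}\quad(v>0).$$

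Let $e^{\xi_x}$ be $Z_x$ clipped to the interval $[(\log n)^{-1/2},n]$. These bounds show that clipping is a negligible event and that $\mathrm E\xi_x^2\le C$. Consequently $\mathrm E\xi_x\to\mathrm E\log Z$ uniformly.

It remains to discard $U$ and $F_d$. If $b\ge\gamma$, then $\phi\le CL$, so $\phi/\Psi\le C/\log n$. If $b<\gamma$, then $\phi/\Psi\le n^{-c}$ because $1-bu<\ell(u)$. Finally, Lemma 3.4(b) and (3.7) give

$$\frac{\mathrm EF_d(x)}{\Psi(x)}\le C\Big(\frac{x^{a+1}}{nd}\Big)^{\sigma-1}\le n^{-c}.$$

Outside negligible events, then, $U+F_d\le C\Psi/\log n=o(\Psi e^{\xi_x})$. This proves (3.6), and with it both assertions in (iii) about a single cell.

We turn to the fits. By (i), whp all counts used lie between 1 and $n$. Each fitted slope has the form $\sum_x\omega_x\log H_n(x)$, with $\sum\omega_x=0$ and $\sum\omega_x\log x=1$, where $\omega_x=0$ outside the fitted range. Thus $\beta^*$ minus the estimate equals

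$$\sum_x\omega_x\big(\log H_n(x)-\log\Psi(x)\big), \tag{3.8}$$

and every bracket in the fitted range is $O(\log n)$.

For an unweighted fit on $[1,y]$, Riemann sums give

$$\omega_x=\frac{1+o(1)}y\Big(\log\frac xy+1+o(1)\Big),\qquad1\le x\le y. \tag{3.9}$$

Here $y/z\to1$ in probability, and we let $\omega^0_x$ be the coefficients for the nonrandom cutoff $z$.

For the weighted fit, the weighted mean of $\log(x/z)$ is bounded, and the weighted sum of squares about that mean is of order $z^{1-r}$. So

$$|\omega_x|\le Cz^{-1}(x/z)^{-r}\big(1+\log(x/z)\big).$$

Here we let $\omega_x^0$ be the coefficients with $M_n$ replaced by $\infty$. Since $M_n\ge n^cz$ whp, the replacement changes the weighted moments by relative amounts $O(n^{-c})$. Hence $|\omega_x-\omega^0_x|\le n^{-c}/z$ on $J$.

For both fits, whp, $\omega$ and $\omega^0$ satisfy

$$\sum_x|\omega_x|\le C,\qquad\max_x|\omega_x|\le\frac{C\log n}z,\qquad\sum_{x\notin J}|\omega_x|\le\frac C{\log^2n},$$

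and $|J|\sum_J(\omega_x-\omega_x^0)^2\to0$ in probability.

The cells outside $J$ therefore contribute $o_P(1)$ to (3.8). So do the cells at which (3.6) fails, since by Markov's inequality there are $o_P(z/\log^2n)$ of them. Thus (3.8) equals $\sum_J\omega_x\xi_x+o_P(1)$. As $\sum_J\xi_x^2=O_P(|J|)$, the Cauchy–Schwarz inequality lets us replace $\omega$ by $\omega^0$.

The mean of $\sum_J\omega_x^0\xi_x$ tends to 0, because $\sum_J\omega^0_x\to0$ and $\mathrm E\xi_x$ is asymptotically constant. By independence at distance $d$, its variance is at most

$$Cd\,\max_x|\omega_x^0|\sum_x|\omega_x^0|=O(z^{-1/2}\log n).$$

Hence (3.8) tends to 0 in probability. □

## 4. An Explicit Truncation Rule That Restores Consistency

One paper can put order $x$ authors into the cell at $x$. A count should therefore be trusted when it is large compared with $x$, rather than merely positive. This suggests the cutoff

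$$Y_n=\min\{x\ge1:H_n(x)<x\log^2n\},$$

which uses only the histogram and involves no unknown parameter.

**Theorem 4.1.** *In the model of Section 2, with $a>2$ and $3<b\le\infty$, let $v_n=(c_0n/\log^2n)^{1/(\beta+1)}$. Then, in probability,*

$$\frac{Y_n}{v_n}\to1,\qquad\max_{1\le x\le Y_n}\Big|\frac{H_n(x)}{nf(x)}-1\Big|\to0,\qquad\hat\beta(Y_n)\to\beta.$$

**Remark 4.2.** When $a<b$, the exponent $1/(\beta+1)$ cannot be increased. By Theorem 3.1(iii), $\hat\beta(n^u)$ converges to $\theta$ or to $b$, and not to $\beta$, for every regular $u>1/(\beta+1)$.

*Proof.* For $1\le x\le2v_n$ we have $nf(x)\ge cx\log^2n$ and $nf(x)\ge n^c$. Lemma 3.4(c), inequality (3.3) and a union bound give

$$\max_{1\le x\le2v_n}\Big|\frac{H_n(x)}{nf(x)}-1\Big|\to0$$

in probability. Next,

$$\frac{nf(x)}{x\log^2n}=\frac{x^\beta f(x)}{c_0}\Big(\frac{v_n}x\Big)^{\beta+1}.$$

Fix $0<\eta<1$. For large $n$ this ratio exceeds $1+\eta$ for all $x\le(1-\eta)v_n$, and it is below $1/(1+\eta)$ at $x=\lceil(1+\eta)v_n\rceil$. The first two assertions follow.

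Consequently, $\log H_n(x)-\log(c_0nx^{-\beta})$ is whp bounded on $[1,Y_n]$, and it is $o_P(1)$ uniformly on $[\log n,Y_n]$. By (3.9), the regression coefficients have bounded absolute sum, and those with $x<\log n$ have absolute sum $o_P(1)$. This proves the third assertion. □

## 5. A Proof of the Comparison Used in the Main Theorem

We now prove Proposition 3.3. Adding a place to a paper can either fill or empty a given cell, so a monotone depoissonization is not available. Instead we bracket the assignment of places between two Poisson assignments, and count separately the authors on whom the two differ.

**Step 1: the event $G_n$.** Put

$$\nu_j=(j+1)T_j/n,\qquad e_j=\sqrt{\nu_j/n}\,\log n\quad(j\ge1),\qquad e_0=\sum_{j\ge1}e_j.$$

Since $\sigma>2$, we can fix $p$ with $1<p<\sigma-1$ and $\sigma-p<(\sigma+1)/3$. Fix a sufficiently small $\epsilon>0$, and let $x_0=n^{1/(a+1)}$ and $x_1=x_0n^{2\epsilon}\le n^{2/5}$. Let $G_n$ be the event that $T_j=0$ whenever $q_j=0$ and that the following hold, for a suitable constant $C$.

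1. $\sum_{j\ge1}|\nu_j-\bar\nu_j|\le n^{-1/3}$, $\ e_0\le n^{-1/2}\log^2n$, and $\sum_{j\ge1}j^p\nu_j\le C$.
2. $|T_j-nq_j|\le nq_j/\log n+\log^3n$ for $j\le x_0n^\epsilon$, and $T_j\le C$ for $j>x_0n^\epsilon$.
3. For each integer $x\in[x_0n^{-\epsilon},x_1]$, some $j\in[x-n^{3\epsilon(a+1)},x]$ has $T_j\ge1$.

We check that $\Pr[G_n]\to1$. For $1/2\le s\le1$ we have $\mathrm E|T_j-nq_j|\le2(nq_j)^s$. Since $a>2$, the series $\sum_j(j+1)q_j^s$ converges for some such $s<2/3$, and Markov's inequality gives the first bound in condition 1. The second follows from $\sum_j\mathrm E\sqrt{\nu_j}\le\sum_j\sqrt{\bar\nu_j}<\infty$. The third is the law of large numbers, since $p<a-1$.

In condition 2, Bernstein's inequality handles $j\le x_0n^\epsilon$. For larger $j$ we have $nq_j\le Cn^{-\epsilon}$, so the sum of $\Pr[T_j\ge k]\le(nq_j)^k$ over these $j$ tends to 0 for a large fixed $k$. In condition 3, each window contains on average at least $cn^{\epsilon(a+1)}$ papers, and a union bound applies.

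From now on we work on $G_n$, with $n$ large. Condition 2 gives

$$|\nu_j-\bar\nu_j|\le\frac{\bar\nu_j}{\log n}+\frac{C(j+x_1)}n\qquad(j\ge1). \tag{5.1}$$

It also shows that every nonzero $n\nu_j$ is at least $\sqrt{x_0}$. This is immediate for $j\ge\sqrt{x_0}$, and for smaller $j$ with $q_j>0$ we have $T_j\ge c\sqrt n$. Hence

$$e_j\le n^{-c}\nu_j\qquad(j\ge1). \tag{5.2}$$

The term $j=1$ of (3.1) gives $\Lambda(x)\ge cnh(x)/x\ge c\phi(x)$. Also,

$$U(x)=\frac{nh(x)}x\sum_{j\le x/2}j\nu_j\frac{h(x-j)}{h(x)}.$$

The ratios in the sum are bounded, and they tend to 1 for fixed $j$ as $x\to\infty$. By condition 1, $\nu_j\to\bar\nu_j$ and $\sum_{j>k}j\nu_j\le Ck^{1-p}$. So the sum tends to $m$ uniformly for $x\ge\log n$. This proves part (d).

We shall also need

$$x\Lambda(x)\ge x_0^{3/2}\qquad(1\le x\le x_1). \tag{5.3}$$

For the finitely many $x$ with $q_x=0$, use the term $j=1$. For other $x\le x_0n^{-\epsilon}$, the term $j=x$ and condition 2 give $x\Lambda(x)\ge cnx^{1-a}\ge cx_0^2$. For the remaining $x$, condition 3 gives $x\Lambda(x)\ge cx_0^2n^{-2\epsilon-3\epsilon\sigma(a+1)}$, which suffices for small $\epsilon$.

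**Step 2: repeated coauthorships.** Say that a place on a paper with $j+1$ places has *value* $j$. Let $H^*(x)$ count the authors whose places have total value $x$. An author's degree equals this total unless one of her papers has a repeated author, or she shares two papers with another author.

Two given places have the same occupant with conditional probability

$$\pi=\sum_iW_i^2\Big/\Big(\sum_iW_i\Big)^2=O_P(1/n).$$

Given $T$ and the weights, the expected number of papers with more than $k+1$ places and a repeated author is at most $\pi\sum_{j>k}(j+1)^2T_j$. Since $\sum_j(j+1)^2q_j<\infty$, both the number of papers with a repeated author and their largest size are $O_P(1)$.

Similarly, the conditional expected number of instances of two authors sharing two papers is at most $\big(\pi\sum_j(j+1)^2T_j\big)^2=O_P(1)$. Only $O_P(1)$ authors are affected in either way, so $\sum_x|H_n(x)-H^*(x)|\le\log\log n$ whp.

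**Step 3: poissonization.** Given $T$ and the weights, let $\Pi_{ij}$ be independent Poisson processes on $(0,\infty)$ with rates $W_i$. A point of $\Pi_{ij}$ has owner $i$ and value $j$. Give the $N_j=n\nu_j$ places of value $j$, in a fixed order, to the owners of the first $N_j$ points of $\bigcup_i\Pi_{ij}$. This produces the graph of Section 2.

When $N_j>0$, the last point used is at $\Gamma_j/\sum_iW_i$, where $\Gamma_j$ has the gamma law with shape $N_j$. We have $\sqrt{x_0}\le N_j\le Cn$, and at most $Cn$ values $j$ occur. Gamma tail bounds show that whp

$$|\Gamma_j/N_j-1|\le\frac{\log n}{3\sqrt{N_j}}$$

for all these $j$. Also $\sum_iW_i=n+O_P(\sqrt n)$. Since $e_j=\nu_j\log n/\sqrt{N_j}$, whp each last point lies in $(\nu_j-e_j,\nu_j+e_j)$.

Call a point of value $j$ *sure* if it lies in $(0,\nu_j-e_j]$, and *doubtful* if it lies in $(\nu_j-e_j,\nu_j+e_j]$. Define indicators as follows.

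- $I_i(x)=1$ if author $i$ has no doubtful point and her sure points have total value $x$.
- $I_i'(x)=1$ if she has a doubtful point, and her sure points together with some set of her doubtful points, possibly empty, have total value $x$.

Off $G_n$, set all these indicators to 0. Given $T$, they depend only on $W_i$ and $(\Pi_{ij})_j$, which are i.i.d. in $i$. This proves part (a).

Whp all sure points are used, and every other point used is doubtful. In that case $H^-\le H^*\le H^-+R$. Together with Step 2, this defines $G_n'$ and proves part (b).

**Step 4: the conditional means.** For a summable sequence $\rho=(\rho_j)_{j\ge0}$ with $\rho_0<0$ and $\rho_j\ge0$ for $j\ge1$, define

$$g_k^\rho(x)=\mathrm E\Big[W^k\,[z^x]\exp\Big(W\sum_{j\ge0}\rho_jz^j\Big)\Big],$$

where $[z^x]$ extracts a coefficient and the expectation is over $W$. The coefficient is $e^{W\rho_0}$ times a polynomial in $W\rho_1,\dots,W\rho_x$ with nonnegative coefficients. So $g_k^\rho(x)$ is finite and nondecreasing in each $\rho_j$, and

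$$xg_0^\rho(x)=\sum_{j=1}^xj\rho_j\,g_1^\rho(x-j),\qquad\frac{\partial g_k^\rho(x)}{\partial\rho_j}=g_{k+1}^\rho(x-j)\quad(0\le j\le x). \tag{5.4}$$

Put $\bar\nu_0=-\sum_{j\ge1}\bar\nu_j$, $\nu_0=-\sum_{j\ge1}\nu_j$, and $\rho_j^\pm=\nu_j\pm e_j$ for $j\ge0$. Then $h=g_1^{\bar\nu}$.

Consider an author of weight $w$. The total value of her sure points has generating function $\exp\big(w\sum_{j\ge1}(\nu_j-e_j)(z^j-1)\big)$. Independently, she has no doubtful point with probability $e^{-2we_0}$. The expected number of sets of her doubtful points, counted by total value, has generating function $\exp\big(2w\sum_{j\ge1}e_jz^j\big)$. Therefore

$$\lambda(x)=ng_0^{\rho^-}(x),\qquad\lambda(x)+\mathrm E[R(x)\mid T]\le ng_0^{\rho^+}(x). \tag{5.5}$$

We claim that for every $\rho$ on the segment from $\bar\nu$ to $\rho^+$ or to $\rho^-$,

$$g_2^\rho(y)\le C(1+y)^{-p}\qquad(0\le y\le n^{2/5}). \tag{5.6}$$

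Let $S^\rho$ be the compound Poisson process with jump rates $(\rho_j)_{j\ge1}$. Its total rate $\mu$ is bounded above and away from 0. Since $|\sum_{j\ge0}\rho_j|\le2e_0$,

$$g_2^\rho(y)\le\mathrm E\big[W^2e^{2e_0W}\,1[S_W^\rho=y]\big].$$

Every jump is at least 1, so $\Pr[S^\rho_w\le y]\le2^ye^{-\mu w/2}$. The weights $W>n^{0.45}$ therefore contribute less than any power of $1/n$. For the other weights, $e^{2e_0W}\le2$.

By condition 1 and (5.2), the jumps have a bounded $p$th moment. Minkowski's and Markov's inequalities then give

$$\Pr[S_w^\rho\ge y]\le C(1+w)^p(1+y)^{-p}.$$

This proves (5.6) when $b=\infty$, and it handles bounded $W$ when $b<\infty$. In the latter case, note that the process stays at $y$ for a mean time $1/\mu$ if it gets there. For large $w$, the weights in $[w,2w]$ thus contribute at most

$$Cw^{2-b}\int_0^{2w}\Pr[S_t^\rho=y]\,dt\le Cw^{2-b}\Pr[S^\rho_{2w}\ge y]\le Cw^{2-b+p}(1+y)^{-p}.$$

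Since $p<b-2$, summing over dyadic $w$ completes the proof of (5.6).

Integrating the second identity in (5.4) along the segment now gives

$$|g_1^{\rho^\pm}(y)-h(y)|\le C\sum_{j=0}^y|\rho_j^\pm-\bar\nu_j|\,(1+y-j)^{-p}.$$

By condition 1, the terms with $j\le y/2$ total at most $Cn^{-1/3}(1+y)^{-p}$. Because $\sigma-p<(\sigma+1)/3$, this is $o(h(y))$ for $y\le n^{1/(\sigma+1)}$ and $o(y/n)$ for larger $y$. For the terms with $j>y/2$, use (5.1), (5.2), the bound $\bar\nu_j\le Ch(y)$ and the fact that $p>1$. We obtain

$$g_1^{\rho^\pm}(y)=(1+o(1))h(y)+O\Big(\frac{y+x_1}n\Big)\qquad(0\le y\le n^{2/5}). \tag{5.7}$$

Insert (5.7) into the first identity in (5.4). Using (5.2), (5.5) and $\sum_jj\nu_j\le C$, we get

$$\lambda(x)=(1+o(1))\Lambda(x)+O(1+x_1/x).$$

For $x>x_1$ the last term is $O(1)$. For $x\le x_1$ it is $o(\Lambda(x))$ by (5.3). This is the first assertion of part (c).

Finally, (5.5), (5.4), monotonicity in $\rho$ and (5.7) give

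$$\mathrm E[R(x)\mid T]\le2n\sum_{j=0}^xe_j\,g_1^{\rho^+}(x-j)\le Cn\sum_{j=0}^xe_jh(x-j)+Ce_0n^{2/5}.$$

By (5.2), the terms with $j>x/2$ total at most $Cn^{-c}\Lambda(x)$. Those with $j\le x/2$ total at most $Cne_0h(x)\le Ce_0x\Lambda(x)$. Since $x\le n^{2/5}$ and $e_0n^{2/5}\le n^{-1/10}\log^2n$, the second assertion of part (c) follows. □
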